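\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{{\rm E}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\hT}{\widehat T}

\title{\bf CLT for linear spectral statistics of $S^{-1}T$\\ when $T$ is fitted to the data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Classical tests of a covariance structure minimise a linear spectral statistic of $S^{-1}T$ over the matrices $T$ of a model, where $S$ is the sample covariance matrix. The central limit theorem of Zheng, Bai and Yao (2013) for such statistics requires a non-random $T$. We prove a CLT for all analytic linear spectral statistics when $T$ is the minimiser. The whitened observations have real i.i.d.\ components with finite fourth moment, $p/n\to y\in(0,1)$, and the fitting criterion is convex and analytic with positive second derivative. The model is any correctly specified linear space whose orthonormal basis $B_1,\dots,B_q$, after whitening, satisfies $\tr(\sum_aB_a^2)^2=o(n^2)$. This holds for every model with $q=o(n)$, and for suitable models with $q$ up to $o(n^{3/2})$. The model enters only through the centring, and only through two numbers: its dimension, and its overlap with the diagonal matrices. The second matters only if the kurtosis differs from the Gaussian one. For generalised least squares, each parameter removes $(n+p)/(n-p)$ degrees of freedom instead of one. For Gaussian data and block-diagonal models fitted by dual likelihood, the condition on the model is also necessary.
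\end{abstract}

\section{Introduction}

A sum $\sum_jf(\lambda_j)$ over the eigenvalues of a random matrix is called a linear spectral statistic (LSS). Many test statistics have this form, and their central limit theorems (CLT), with the dimension $p$ proportional to the sample size $n$, go back to Jonsson (1982). Bai and Silverstein (2004) treated general sample covariance matrices. Their condition on the fourth moment was relaxed by Pan and Zhou (2008), Lytova and Pastur (2009) and Najim and Yao (2016). Zheng, Bai and Yao (2013) obtained the CLT for $S^{-1}T$, where $S$ is a sample covariance matrix. Their $T$ may be singular, but it has to be non-random.

In the analysis of covariance structures, LSS of $S^{-1}T$ are used with a random $T$. One assumes that the covariance matrix belongs to a linear space $\cL$ of symmetric matrices (Anderson, 1973), chooses a discrepancy function $\phi$, and computes
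\begin{equation}\label{fit}
\hT=\mathop{\rm argmin}_{T\in\cL}\ \tr\phi(S^{-1}T).
\end{equation}
The fit is then judged from the eigenvalues of $S^{-1}\hT$. This family of criteria is due to Swain (1975). The choice $\phi(x)=(x-1)^2$ is the generalised least squares method of Browne (1974), and $\phi(x)=x-1-\log x$ is the dual likelihood (see Kauermann, 1996). For Gaussian data and fixed $p$, fitting has a simple effect: one subtracts $q=\dim\cL$ from the degrees of freedom of a chi-square limit. We ask whether such a rule exists in large dimension. Does the CLT survive the substitution of $\hT$ for $T$, and what must be known about $\cL$ to centre it?

The answers known to us concern particular models. Zheng, Chen, Cui and Li (2019) test a structure spanned by a fixed number of matrices, using a least squares estimator and two loss functions. Sample correlation matrices (Gao, Han, Pan and Yang, 2017) correspond to the likelihood fit of the diagonal model. For block-diagonal models, D\"ornemann (2022) treats the likelihood ratio, and Bao, Hu, Xu and Zhang (2022) treat general LSS. The last paper is the closest to ours. For blocks of size at most $n^{1/2-\varepsilon}$, its Theorem 1.17 contains a correction essentially proportional to the number of parameters, and the fourth cumulant drops out. All these works use an explicit formula for the estimator.

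Here $\cL$ is a general linear space and $\hT$ is defined only by (\ref{fit}). Under one condition on $\cL$, we show that a degrees-of-freedom rule holds for every analytic LSS. Each parameter shifts the statistic by an explicit amount which does not depend on the model. The fourth cumulant appears in proportion to the part of the diagonal matrices that the model leaves out. Toeplitz, banded and sparse models with a well-conditioned covariance matrix are covered.

The difficulty is that the shift has order $q/n$, which may be nearly $\sqrt n$, while it must be found with error $o(1)$. We first treat Gaussian data by integration by parts on the orthogonal group, in the spirit of the proof of the matrix Khintchine inequality in Tropp (2018). We then apply Lindeberg's replacement method (see Chatterjee, 2006), with the interpolation of laws used by Knowles and Yin (2017).

Section 2 states the results. Section 3 derives the two theorems from an auxiliary theorem, which is proved in Section 4. Section 5 contains the remaining proofs and the lemmas.

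\section{Main results}

Let $x_1,\dots,x_n$ be $p$-dimensional observations with components $x_{tj}$, and let $S=n^{-1}\sum_tx_tx_t^\top$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the Schatten norms, so that $\|\cdot\|_2$ is the Frobenius norm. Let $\cL$ be a non-random linear space of real symmetric $p\times p$ matrices, with orthonormal basis $B_1,\dots,B_q$. Put
\[
\Gamma=\sum_{a=1}^qB_a^2,\qquad q_*=\sum_{a=1}^q\sum_{i=1}^p(B_a)_{ii}^2 .
\]
Neither depends on the basis. We have $0\le q_*\le\min(p,q)$, and $q_*=p$ exactly when $\cL$ contains all diagonal matrices.

\begin{description}
\item[Assumption 1] The $x_{tj}$ are real and i.i.d., with a law not depending on $n$. They have mean $0$, variance $1$ and fourth moment $3+\beta<\infty$.
\item[Assumption 2] $y_n=p/n\to y\in(0,1)$.
\item[Assumption 3] The function $\phi:\mathbb R\to(-\infty,\infty]$ is convex. On $(0,\infty)$ it is real analytic, with $\phi''>0$ and $\phi'(1)=0$.
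\item[Assumption 4] $I\in\cL$ and $\tr\Gamma^2=o(n^2)$.
\end{description}

Since $\tr\Gamma=q$, the growth condition holds whenever $q=o(n)$, and it forces $q=o(n^{3/2})$. For Toeplitz matrices, $\|\Gamma\|\le\sum_a\|B_a\|^2=O(\log p)$, so it holds. For matrices supported on the diagonal and the edges of a graph, $\Gamma={\rm diag}(1+\deg_i/2)$, and it reads $\sum_i\deg_i^2=o(n^2)$. This includes every bandwidth $o(\sqrt n)$.

\begin{rem}
Suppose that one observes $Mx_t$, with $M$ invertible, and fits a linear space $\mathcal M$ containing $\Sigma=MM^\top$. The eigenvalues obtained are those of (\ref{fit}) with $\cL=P\mathcal MP^\top$, $P=M^{-1}$. Thus $I\in\cL$ says that the model is correct. As $v^\top\Gamma v$ is the squared Hilbert--Schmidt norm of $B\mapsto Bv$ on $\cL$, we have $\Gamma\preceq\|P\|^2\|M\|^4P\,\Gamma_{\mathcal M}P^\top$. Hence $\|\Gamma\|_2\le(\|\Sigma\|\|\Sigma^{-1}\|)^2\|\Gamma_{\mathcal M}\|_2$. If $\Sigma$ has bounded condition number, Assumption 4 can therefore be checked on $\mathcal M$.
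\end{rem}

Let $\mu_n$ be the Mar\v cenko--Pastur law with ratio $y_n$. Let $c_n$ be the unique minimiser of $c\mapsto\int\phi(c/s)\,d\mu_n(s)$ on $(0,\infty)$, and let $\nu_n$ be the image of $\mu_n$ under $s\mapsto x=c_n/s$. Then $\int x\phi'\,d\nu_n=0$. Dropping the index $n$ denotes the limit, in which $y$ replaces $y_n$. Our first result describes the fit.

\begin{thm}\label{thm1}
Under Assumptions 1--4, with probability tending to one, (\ref{fit}) has a unique solution, and it is positive definite. Moreover $\|\hT-c_nI\|_4\to0$ in probability. In particular, the empirical spectral distribution of $S^{-1}\hT$ converges weakly to $\nu$ in probability.
\end{thm}

For $f$ real analytic on $(0,\infty)$, define
\[
\tilde f_n(x)=f(x)-\frac{\int xf'\,d\nu_n}{\int x^2\phi''\,d\nu_n}\;x\phi'(x),\qquad h_n(f)=-c_n\int f'\,d\nu_n .
\]
Then $\int x\tilde f_n'\,d\nu_n=0$. By Lemma \ref{mp}, $h_n(\phi)$ is positive and bounded away from zero. The cost of one parameter will be $d_n(f)/n$, where
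\[
d_n(f)=\frac1{h_n(\phi)}\int x^2\phi'\Big\{2\tilde f_n'-\frac{h_n(\tilde f_n)}{h_n(\phi)}\,\phi'\Big\}\,d\nu_n .
\]
None of these quantities depends on $\cL$. We consider
\begin{equation}\label{Xn}
X_n(f)=\tr f(S^{-1}\hT)-p\int f\,d\nu_n+\frac qn\,d_n(f)-\frac\beta2\Big(1-\frac{q_*}p\Big)h_n(\tilde f_n).
\end{equation}

\begin{thm}\label{thm2}
Let Assumptions 1--4 hold and let $f_1,\dots,f_l$ be real analytic on $(0,\infty)$. Then $[X_n(f_1),\dots,X_n(f_l)]$ converges weakly to a Gaussian vector $[X_{f_1},\dots,X_{f_l}]$ with
\[
\E X_f=\sum_{k\ge1}b_{2k}(f),\qquad{\rm Cov}(X_f,X_g)=2\sum_{k\ge2}k\,b_k(f)\,b_k(g),
\]
where
\[
b_k(f)=\frac1\pi\int_0^\pi\tilde f\Big(\frac c{1+y+2\sqrt y\cos\vartheta}\Big)\cos k\vartheta\,d\vartheta .
\]
\end{thm}

If $\beta=0$, or if $q_*/p\to1$, the resulting tests can be calibrated from $p$, $n$ and $q$ alone. For generalised least squares the constants are elementary.

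\begin{prop}\label{gls}
Under Assumptions 1, 2 and 4,
\[
\min_{T\in\cL}\tr(S^{-1}T-I)^2-\frac{p^2}n+\frac{2q}n\cdot\frac{n+p}{n-p}-\beta\Big(1-\frac{q_*}p\Big)y(1-y)^2
\]
converges weakly to $N(y+y^2,\,4y^2+8y^3)$. Here $c_n=(1-y_n)^2$.
\end{prop}

The classical test compares $n/2$ times this minimum with the chi-square law with $p(p+1)/2-q$ degrees of freedom. In fact each parameter removes $(n+p)/(n-p)$ of them. So, under these assumptions, the size of that test tends to zero when $q/n\to\infty$.

The next proposition shows that $o(n^2)$ cannot be replaced by $O(n^2)$ in Assumption 4.

\begin{prop}\label{sharp}
Let the $x_{tj}$ be standard Gaussian and let Assumption 2 hold.

{\rm(a)} Let $f=\phi=x-1-\log x$, with $\phi=\infty$ on $(-\infty,0]$. Let $\cL$ consist of the block-diagonal matrices with given block sizes, which may depend arbitrarily on $n$. Then the conclusion of Theorem \ref{thm2} holds if and only if $\tr\Gamma^2=o(n^2)$.

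{\rm(b)} Let $\cL=\{aI+e_1v^\top+ve_1^\top:a\in\mathbb R,\ v\in\mathbb R^p\}$, so that $q=p+1$ and $\tr\Gamma^2\sim p^2/4$. Then the limit in Proposition \ref{gls} is shifted by $4y^2/(1-y)$.
\end{prop}

In (a), the rule holds for equal blocks of size $o(n^{1/2})$, but one block of size $n^{2/3}$ breaks it. The exponent $2/3$ is also the threshold for Bartlett-corrected tests of covariance matrices found by He, Meng, Zeng and Xu (2021).

\subsection{Relation between Theorem \ref{thm2} and earlier CLTs}

We shall prove the expansion
\begin{equation}\label{main}
\tr f(S^{-1}\hT)=\tr\tilde f_n(c_nS^{-1})-\frac qn\,d_n(f)-\frac{\beta q_*}{2p}\,h_n(\tilde f_n)+o_P(1).
\end{equation}
The random term on the right is an LSS of the kind studied by Zheng, Bai and Yao (2013), with $T=c_nI$. Fitting the scale changes the test function, and the other parameters only shift the mean.

The constants can be checked against an exact formula. Fit the diagonal model to Gaussian data with $\phi=x-1-\log x$, and take $f=x^2$. The statistic is $p$ plus the sum of the squared sample partial correlations over $i\ne j$, so its mean is $p+p(p-1)/(n-p+2)$. With $w=p/(n-p)$, this is $p(1+w)-w-2w^2+o(1)$. In Theorem \ref{thm2}, $\int f\,d\nu_n=1+w$ and $qd_n(f)/n=2w+4w^2$, while $\E X_f=\lim(w+2w^2)$. The two results agree.

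The likelihood discrepancy $1/x+\log x-1$ is not convex. We allow it as a test function $f$, but not as a criterion $\phi$. Theorem \ref{thm2} therefore does not contain the results on correlation and block correlation matrices, which also allow $p>n$.

\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}

Let $\cL_0$ be the traceless part of $\cL$. From now on $(B_a)$ is an orthonormal basis of $\cL_0$. For complex matrices put $\langle A,B\rangle=\tr AB$ and $\Pi A=\sum_a\langle B_a,A\rangle B_a$. The following auxiliary theorem says that projections of functions of $S$ behave, for our purposes, as if they were independent of $S$.

\begin{thm}\label{aux}
Let Assumptions 1, 2 and 4 hold. Let $u_1,\dots,u_6$ range over a set of smooth complex functions with a common compact support and uniformly bounded derivatives of each order. Put
\[
U_j=u_j(S),\quad\Delta_j=\Pi U_j,\quad m_j=\int u_j\,d\mu_n,\quad\ell_j=\frac1{y_n}\int(s-1)u_j\,d\mu_n,
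\]
and $V(A)=\Pi(U_1AU_2-m_1m_2A)$. Then the following tend to zero in $L^1$, uniformly in the $u_j$:
\begin{gather}
\|\Delta_1\|_4,\qquad\|V(\Delta_3)\|_2,\qquad\langle V(\Delta_3),\Delta_4\rangle,\qquad\tr(U_1\Delta_2U_3\Delta_4U_5\Delta_6),\label{aux1}\\
\langle\Delta_1,\Delta_2\rangle-\frac{2q}p\Big(\int u_1u_2\,d\mu_n-m_1m_2\Big)-\frac{\beta q_*}n\,\ell_1\ell_2.\label{aux2}
\end{gather}
\end{thm}

\subsection{Expansion of the statistic}

By Lemma \ref{known}(a), we may assume that the spectrum of $S$ lies in a fixed compact interval $J\subset(0,\infty)$ whose interior contains the support of $\mu$. Functions of $S$ are tacitly multiplied by a smooth cutoff equal to one on $J$ and supported in a slightly larger interval $J'$. A \emph{spectral direction} is a matrix $\Pi u_n(S)$, with real $u_n$ in a set as in Theorem \ref{aux}.

Let $g$ stand for $\phi$ or $\tilde f_n$, so that $\int xg'\,d\nu_n=0$. For $A\in\cL$ put
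\[
\Lambda=c_nS^{-1},\qquad F_g(A)=\tr g(\Lambda(I+A)),\qquad Q_\zeta=(\zeta-\Lambda)^{-1}\Lambda .
\]
Take a contour around $\{c/s:s\in J'\}$ in the domain of analyticity of $g$. We have $\det(\zeta-\Lambda(I+A))=\det(\zeta-\Lambda)\det(I-Q_\zeta A)$. So the argument principle gives, for $\|A\|\le\varepsilon_0$ with a small fixed $\varepsilon_0$,
\begin{equation}\label{series}
F_g(A)=F_g(0)+\sum_{k\ge1}\frac1{2\pi{\rm i}k}\oint g'(\zeta)\tr(Q_\zeta A)^k\,d\zeta .
\end{equation}
On this set, H\"older's inequality gives
\begin{equation}\label{holder}
|F_g^{(k)}(A)[N_1,\dots,N_k]|\le C\prod_j\|N_j\|_{r_j}\qquad\Big(2\le k\le4,\ \sum_jr_j^{-1}=1\Big).
\end{equation}
Also $F_\phi''(A)[N,N]\ge C^{-1}\|N\|_2^2$ there. Indeed, in an eigenbasis of $\Lambda^{1/2}(I+A)\Lambda^{1/2}$, this derivative is the sum of the squared entries of $\Lambda^{1/2}N\Lambda^{1/2}$, weighted by divided differences of $\phi'$.

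Put $P_g=\Pi(\Lambda g'(\Lambda))$ and $H_g=h_n(g)/y_n$. For spectral directions $\Delta,\Delta',\Delta''$, and uniformly in $N\in\cL$, we claim that
\begin{align}
F_g'(0)[N]&=\langle P_g,N\rangle+o_P(1)\|N\|_2,\label{e1}\\
F_g''(0)[\Delta,N]&=H_g\langle\Delta,N\rangle+o_P(1)\|N\|_2,\label{e2}\\
F_g''(0)[\Delta,\Delta']&=H_g\langle\Delta,\Delta'\rangle+o_P(1),\qquad F_g'''(0)[\Delta,\Delta',\Delta'']=o_P(1).\label{e3}
\end{align}
Since $F_g'(0)[N]=\langle\Lambda g'(\Lambda),N\rangle$, (\ref{e1}) holds without error on $\cL_0$. For $N=I/\sqrt p$ it follows from $\tr\Lambda g'(\Lambda)=O_P(1)$, which is a consequence of Lemma \ref{known}(b). Next, Lemma \ref{mp} gives
\[
\frac1{2\pi{\rm i}}\oint g'(\zeta)\Big(\int\frac{x\,d\nu_n(x)}{\zeta-x}\Big)^2d\zeta=H_g .
\]
So (\ref{e3}), and (\ref{e2}) on $\cL_0$, follow by integrating (\ref{aux1}) along the contour. Finally,
\[
|F_g''(0)[\Delta,I/\sqrt p]|=p^{-1/2}|\langle\Delta,\Pi(\Lambda^2g''(\Lambda))\rangle|\le\|\Delta\|_4\|\Pi(\Lambda^2g''(\Lambda))\|_4=o_P(1),
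\]
which completes the proof of (\ref{e2}).

\subsection{Proof of Theorem \ref{thm1}}

The matrix $A_0=-P_\phi/H_\phi$ is a spectral direction, so $\|A_0\|_4=o_P(1)$. By (\ref{holder})--(\ref{e2}),
\begin{equation}\label{grad}
F_g'(A_0)[N]=\langle P_g+H_gA_0,N\rangle+o_P(1)\|N\|_2,\qquad N\in\cL .
\end{equation}
For $g=\phi$ the first term vanishes. Hence, for $\|N\|_2\le\varepsilon_0/2$,
\[
F_\phi(A_0+N)\ge F_\phi(A_0)-o_P(1)\|N\|_2+C^{-1}\|N\|_2^2 .
\]
With probability tending to one, $F_\phi$ therefore has a strict local minimum at a point $A_0+R$ with $\|R\|_2=o_P(1)$. As $F_\phi$ is convex, this is its unique global minimum. Thus $\hT=c_n(I+A_0+R)$, and the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm2}}

Stationarity in the direction of $\hT$ gives $\sum_j\lambda_j\phi'(\lambda_j)=0$ for the eigenvalues of $S^{-1}\hT$. So $\tr f(S^{-1}\hT)=F_g(A_0+R)$ with $g=\tilde f_n$. Let $A_1=P_g+H_gA_0$, a spectral direction. By (\ref{grad}) and (\ref{holder}),
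\[
F_g(A_0+R)=F_g(A_0)+\langle A_1,R\rangle+o_P(1).
\]
The norm $\|A_1\|_2$ may diverge, so the middle term needs an argument. Stationarity in the direction $A_1$, together with (\ref{holder}) and (\ref{e2}), gives
\[
0=F_\phi'(A_0+R)[A_1]=F_\phi'(A_0)[A_1]+H_\phi\langle A_1,R\rangle+o_P(1).
\]
Since $A_1\in\cL_0$,
\[
F_\phi'(A_0)[A_1]=\langle P_\phi,A_1\rangle+F_\phi''(0)[A_0,A_1]+\tfrac12F_\phi'''(0)[A_0,A_0,A_1]+O(\|A_0\|_4^3\|A_1\|_4).
\]
This is $o_P(1)$ by (\ref{e3}) and the definition of $A_0$. Hence $\langle A_1,R\rangle=o_P(1)$. Expanding $F_g(A_0)$ to third order, and using (\ref{holder}) and (\ref{e3}) again,
\[
\tr f(S^{-1}\hT)=F_g(0)-\frac{\langle P_g,P_\phi\rangle}{H_\phi}+\frac{H_g\langle P_\phi,P_\phi\rangle}{2H_\phi^2}+o_P(1).
\]
By (\ref{aux2}) and Lemma \ref{mp}, for both choices of $g$,
\[
\langle P_g,P_\phi\rangle=\frac{2q}p\int x^2g'\phi'\,d\nu_n+\frac{\beta q_*}nH_gH_\phi+o_P(1).
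\]
Substitution gives (\ref{main}). Now apply Lemma \ref{known}(b) to $s\mapsto\tilde f_n(c_n/s)$. We have $\int\tilde f_n\,d\nu_n=\int f\,d\nu_n$, and Lemma \ref{mp} gives $b_1(f)=0$ and $b_2(f)=h(\tilde f)/2$. The terms containing $\beta$ then cancel in (\ref{Xn}), and the theorem follows.\qed

\section{Proof of Theorem \ref{aux}}

By the Helffer--Sj\"ostrand formula, $u(s)=\pi^{-1}\int\bar\partial\tilde u(z)(s-z)^{-1}d^2z$, where $\tilde u$ has compact support and $|\bar\partial\tilde u(z)|\le C_k|\Im z|^k$ for any prescribed $k$. Before norms are taken, the expressions in Theorem \ref{aux} are multilinear in the $u_j$. By dominated convergence, it is enough to treat $u_j(s)=(s-z_j)^{-1}$, for non-real $z_j$ in a bounded set, with bounds polynomial in $1/\eta$, where $\eta=\min(1,\min_j|\Im z_j|)$.

Accordingly, in this section $C$ and the constants in $O(\cdot)$ have the form $C_0\eta^{-C_0}$. The symbol $o(1)$ denotes a quantity bounded by such a constant which tends to zero for fixed $z_j$. We study
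\begin{gather*}
W_0=\|V(B)\|_2^2,\qquad W_1=\|\Delta_1\|_4^4,\qquad W_2=\|V(\Delta_3)\|_2^2,\\
W_3=\langle V(\Delta_3),\Delta_4\rangle,\qquad W_4=\tr(U_1\Delta_2U_3\Delta_4U_5\Delta_6),\qquad W_5=\langle\Delta_1,\Delta_2\rangle .
\end{gather*}
Here $B$ is non-random, real and symmetric with $\|B\|_2\le1$. All estimates are uniform in $B$.

Put $\gamma=\|\Gamma\|_2/p\to0$. Then $\|\Gamma\|\le p\gamma$ and $1\le q\le p^{3/2}\gamma$. Since $\sum_aB_a^2\preceq\Gamma$, every matrix $N$ satisfies
\begin{equation}\label{gam}
\sum_a\|NB_a\|_2^2\le p\gamma\|N\|_4^2,\qquad\sum_{a,b}\|B_aNB_b\|_2^2\le p^2\gamma^2\|N\|^2 .
\end{equation}
A cyclic word with two letters of each of two kinds can be cut into two arcs, each containing one letter of each kind. Cauchy--Schwarz and (\ref{gam}) thus give
\begin{equation}\label{cut}
\sum_{a,b}|\tr\{B_a,B_a,B_b,B_b\}|\le Cp^2\gamma^2,\qquad\sum_a|\tr\{B_a,B_a,\Delta,\Delta'\}|\le Cp\gamma\|\Delta\|_4\|\Delta'\|_4 .
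\end{equation}
The braces denote a product in any order, interspersed with matrices of norm at most $C$ that do not depend on $a,b$. In particular, $\|\sum_aB_aNB_a\|_2\le Cp\gamma\|N\|$.

\subsection{Gaussian entries}\label{gauss}

We may write $S=OS_0O^\top$, where $S_0$ is diagonal and $O$ is an independent Haar element of $SO(p)$. Let $\E'$ be the expectation over $O$. In this subsection $U,U'$ are products of boundedly many resolvents of $S$, possibly empty. Put $\tau(U)=p^{-1}\tr U$ and $U^\circ=U-\tau(U)I$. By invariance and Schur's lemma, $\E'U^\circ=0$ and
\begin{equation}\label{schur}
\E'U^\circ_{ij}U'^\circ_{kl}=\frac{\tr U^\circ U'^\circ}{(p-1)(p+2)}\Big(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\frac2p\delta_{ij}\delta_{kl}\Big).
\end{equation}
Let $D$ run over the derivatives along $O\mapsto\exp\{s(e_ke_l^\top-e_le_k^\top)\}O$, $k<l$, so that $DU=[e_ke_l^\top-e_le_k^\top,U]$. Direct computation gives
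\begin{gather}
\sum_DD^2U=-2pU^\circ,\qquad\sum_D|\langle N,DU\rangle|^2\le C\|N\|_2^2,\label{lap}\\
\sum_D\langle B_a,DU\rangle\langle N,DU'\rangle=-2\tr([U,B_a][U',N]).\label{merge}
\end{gather}
We also use the Poincar\'e inequality $\Var'\Psi\le Cp^{-1}\sum_D\E'|D\Psi|^2$ on $SO(p)$ (see Meckes, 2019, Chapter 5).

Let $V_{U,U'}(A)=\Pi(UAU'-\tau(U)\tau(U')A)$. By transposition, $\langle V_{U,U'}(A),A'\rangle$ is symmetric in $A,A'\in\cL_0$. By (\ref{schur}), $\E'V_{U,U'}(B)=O(p^{-1})\Pi B$. The Poincar\'e inequality, applied to each coordinate, and (\ref{lap}) give
\[
\E'\|V_{U,U'}(B)\|_2^2\le\frac C{p^2}+\frac Cp\sum_a\E'\big(\|BUB_a\|_2^2+\|BU'B_a\|_2^2\big).
\]
Therefore, by (\ref{gam}),
\begin{equation}\label{hs}
\E'\|V_{U,U'}(B)\|_2^2\le C\gamma,\qquad\sum_b\E'\|V_{U,U'}(B_b)\|_2^2\le Cp\gamma^2 .
\end{equation}

Let $\Delta=\Delta_j$, and let $\Psi$ be a product of constant matrices, resolvents and their projections. By (\ref{lap}) and integration by parts,
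\[
\E'\tr\Delta\Psi=\frac1{2p}\sum_a\sum_D\E'\langle B_a,DU_j\rangle\langle B_a,D\Psi\rangle .
\]
By (\ref{merge}), this is a sum of boundedly many terms
\begin{equation}\label{ibp}
\pm\frac1p\sum_a\E'\tr B_a\Psi_a,
\end{equation}
where $\Psi_a$ is obtained from $\Psi$ by replacing one resolvent by $UB_aU'$. If that resolvent lies inside a projection, the projection becomes
\begin{equation}\label{Bp}
B_a'=\Pi(UB_aU')=\tau(U)\tau(U')B_a+V_{U,U'}(B_a).
\end{equation}
The map $B_a\mapsto B_a'$ is a bounded operator on the complex span of $\cL_0$. So the second bound in (\ref{cut}) remains valid with $B_a'$ in place of one $B_a$. We apply (\ref{ibp}) five times, writing $V^\circ=V_{U_1,U_2}$.

\emph{Step 1.} With $\Psi=\bar\Delta\Delta\bar\Delta$, (\ref{cut}) gives $\E'\|\Delta\|_4^4\le C\gamma\E'\|\Delta\|_4^2$. Hence $\E'\|\Delta\|_4^4\le C\gamma^2$.

\emph{Step 2.} Suppose that the interspersed matrices are products of resolvents. Then (\ref{ibp}) and the first bound in (\ref{cut}) give
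\begin{equation}\label{odd}
\Big|\sum_b\E'\tr\{\Delta,B_b,B_b\}\Big|\le Cp\gamma^2 .
\end{equation}

\emph{Step 3.} For a unit $B\in\cL_0$, $\E'\langle V^\circ(\Delta),B\rangle=\E'\tr\Delta U_1BU_2$. Each term (\ref{ibp}) contains $B$ and a factor $\sum_aB_aUB_a$. So $\|\E'V^\circ(\Delta)\|_2\le C\gamma$. By the Poincar\'e inequality, the sum of the variances of the coordinates of $V^\circ(\Delta)$ is at most
\[
\frac Cp\sum_a\E'\big(\|\Delta U_1B_a\|_2^2+\|\Delta U_2B_a\|_2^2+\|V^\circ(B_a)\|_2^2\big)\le C\gamma^2 .
\]
Thus $\E'\|V^\circ(\Delta)\|_2^2\le C\gamma^2$.

\emph{Step 4.} Apply (\ref{ibp}) to $\Delta_4$ in $\langle V^\circ(\Delta_3),\Delta_4\rangle$. Replacing $U_1$ or $U_2$ gives $O(\gamma^2)$ by (\ref{odd}). Replacing $\Delta_3$ gives $p^{-1}\sum_a\E'\langle V^\circ(B_a),B_a'\rangle$. By (\ref{Bp}), $\E'V^\circ(B_a)=O(p^{-1})B_a$ and (\ref{hs}), this is $O(q/p^2+\gamma^2)$.

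\emph{Step 5.} Apply (\ref{ibp}) to $\Delta_2$ in $W_4$. Replacing $U_1$, $U_3$ or $U_5$ gives $O(\gamma^2)$ by (\ref{cut}) and Step 1. When $\Delta_4$ is replaced, split $B_a'$ as in (\ref{Bp}). The first part gives $O(\gamma^2)$ by (\ref{odd}). The second is at most
\[
\frac Cp\Big(\sum_a\E'\|V_{U,U'}(B_a)\|_2^2\Big)^{1/2}\Big(\sum_a\E'\|\Delta_6U_1B_a\|_2^2\Big)^{1/2}\le C\gamma^2 .
\]
The case of $\Delta_6$ is symmetric.

It remains to replace normalised traces by integrals against $\mu_n$. By Lemma \ref{known}(c), the differences are $O(n^{-1/2})$ in $L^2$. By (\ref{schur}),
\[
\E'W_5=\frac{2(q-1)\tr U_1^\circ U_2^\circ}{(p-1)(p+2)},\qquad\E'\|\Delta\|_2^2\le Cq/p\le C\gamma\sqrt n .
\]
The replacement therefore costs $o(1)$. For Gaussian entries we have proved
\begin{equation}\label{start}
\E W_k=o(1)\quad(0\le k\le4),\qquad\E W_5=\frac{2q}p\Big(\int u_1u_2\,d\mu_n-m_1m_2\Big)+o(1).
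\end{equation}

\subsection{Bounds on derivatives}

Let $Y=n^{-1/2}(x_1,\dots,x_n)$. With $U=(S-z)^{-1}$, put
\[
G=\begin{pmatrix}-zI&Y\\Y^\top&-I\end{pmatrix}^{-1}=\begin{pmatrix}U&UY\\Y^\top U&Y^\top UY-I\end{pmatrix}.
\]
Then $\|G\|\le C$ for every $Y$. The index $i$ runs over the first $p$ coordinates, $t$ over the last $n$, and $\alpha$ over all of them. Let $r_\alpha\in\mathbb C^p$ be the upper part of the $\alpha$-th column of $G$. For linear maps $\mathcal A$ into a Hilbert space,
\begin{equation}\label{frame}
\sum_\alpha\|\mathcal Ar_\alpha\|^2\le C\sum_i\|\mathcal Ae_i\|^2,\qquad\sum_{\alpha,\alpha'}\|\mathcal A(r_\alpha r_{\alpha'}^\top)\|^2\le C\sum_{i,i'}\|\mathcal A(e_ie_{i'}^\top)\|^2 .
\end{equation}

Let $W$ be one of $W_0,\dots,W_5$. We regard $W$ as a polynomial in separate matrix variables, called \emph{slots}. The slots are the $U_j$, except that the four factors of $W_1=\tr\Delta_1\bar\Delta_1\Delta_1\bar\Delta_1$, and the two copies of $V$ in $W_0,W_2=\langle V,\bar V\rangle$, receive separate slots. Then $W$ is affine in each slot. A slot is \emph{inner} if it enters through $\Delta_j=\Pi U_j$, and \emph{outer} otherwise. In each slot, $G$ and $r_\alpha$ are taken at the corresponding point $z_j$ or $\bar z_j$.

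Write $W',W'',\dots$ for derivatives in the slots. Their norms are those of multilinear forms for $\|\cdot\|_2$. Put $\delta=\gamma^{1/2}+n^{-1/4}$ and, with sums over the inner slots,
\[
K=1+\sum_j\|\Delta_j\|_4,\qquad Z=n^{-1/2}+\sum_j\|\Delta_j\|_4^2 .
\]
We make two exceptions. For $W_2$ we add $\|V\|_2^{1/2}+\|\bar V\|_2^{1/2}$ to $K$, where $V=V(\Delta_3)$. For $W_1$ we put $Z=0$. Changing the slots by matrices of Frobenius norm at most $C$ changes $K$ by at most a factor $C$.

\begin{lem}\label{der}
If the slots hold any matrices of norm at most $C$, then for every unit vector $w\in\mathbb C^p$,
\begin{gather}
\|W'\|\le Cn^{1/4}K^3,\qquad\|W^{(k)}\|\le CK^3\quad(k\ge2),\label{d1}\\
\sum_i\big(\|W''[e_iw^\top,\cdot]\|^2+\|W''[we_i^\top,\cdot]\|^2\big)\le Cn\delta^2K^6.\label{d2}
\end{gather}
If the slots hold the resolvents, $k\in\{3,4\}$, and each $N_l$ is $r_ir_t^\top$ or $r_tr_i^\top$, then
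\begin{equation}\label{d3}
\sum_{i,t}|W^{(k)}[N_1,\dots,N_k]|\le Cn^{3/2}K(\gamma+Z).
\end{equation}
\end{lem}

\begin{proof}
The bounds (\ref{d1}) follow from H\"older's inequality, since $\|\Delta_j\|\le K$, $\|\Delta_j\|_2\le p^{1/4}K$ and $\Pi$ contracts $\|\cdot\|_2$. For $W_2$, we also use that $\|V\|_2\le K^2$ and that the derivatives of $V$ have norm at most $CK$.

For (\ref{d2}), fix two slots. Suppose first that one is inner, or that they lie in different copies of $V$. Then $\|W''[N,\cdot]\|\le CK^3\|\Pi(ANA')\|_2$ for some $A,A'$ of norm at most one that do not depend on $N$. Moreover,
\[
\sum_i\|\Pi(Ae_iw^\top A')\|_2^2=\sum_a\|A^\top B_aA'^\top w\|^2\le\|\Gamma\|\le p\gamma .
\]
Otherwise $W''[N,N']=\tr NAN'A'$. The unordered pair $\{A,A'\}$ is then of the form $\{\Delta,\Delta'\}$, $\{\Delta,\Delta'U\Delta''\}$, $\{\Delta,V\}$ or $\{B,V\}$. So $\sum_i\|W''[e_iw^\top,\cdot]\|^2\le\|A\|^2\|A'\|_2^2\le Cn^{1/2}K^6$. The same arguments apply to $we_i^\top$.

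For (\ref{d3}), let $\omega_{it}$ be the sum, over the slots, of $\|\Pi(r_ir_t^\top)\|_2$ and of all $\|Ar_i\|+\|Ar_t\|$. Here $A$ runs over those of the symmetric matrices $\Delta_j,B,V,\bar V$ which occur in $W$. For $W_1$ we omit the terms with $A$. Since $\|V(N)\|_2\le C\|N\|_2$, (\ref{frame}) gives
\[
\sum_{i,t}\omega_{it}^2\le C\Big(q+n\sum_A\|A\|_2^2\Big)\le Cn^{3/2}(\gamma+Z).
\]
It is thus enough to bound each summand in (\ref{d3}) by $CK\omega_{it}^2$. It vanishes for $W_5$. For $W_1,W_3,W_4$ it is a single trace. If only inner slots are differentiated, the trace has at least two factors $\Pi N_l$, each of Frobenius norm at most $\omega_{it}$. If an outer slot is differentiated, the rank-one matrix placed there has two neighbours. Each is a $\Delta_j$ or a $\Pi N_l$, and each yields a factor $C\omega_{it}$. In both cases the remaining factors have norm at most $CK$.

For $W_0$ and $W_2$, every derivative of $V$ in these directions has Frobenius norm at most $C\omega_{it}$. This settles the terms in which both copies are differentiated. The others have the form $\tr(\bar VN_1(\Pi N_2)N_3)$, and the two neighbours of $N_1$ again give $C\omega_{it}^2$.
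\end{proof}

\subsection{Comparison with Gaussian entries}

For $\theta\in[0,1]$, let $\E_\theta$ refer to i.i.d.\ entries which follow the law of $x_{11}$ with probability $\theta$, and $N(0,1)$ otherwise. Write $\av=n^{-2}\sum_{i,t}$. In the next formula and the proof below, a direction such as $G_{tt}r_ir_i^\top$ stands for the tuple of its values in all slots. Put
\[
\cD(W)=\av\big(W''[G_{tt}r_ir_i^\top,G_{tt}r_ir_i^\top]+W''[G_{ii}r_tr_t^\top,G_{ii}r_tr_t^\top]\big).
\]

\begin{lem}\label{comp}
Uniformly in $\theta$,
\[
\frac d{d\theta}\E_\theta W=\frac\beta2\,\E_\theta\cD(W)+o(1)\E_\theta K^3+O(\E_\theta KZ),\qquad\Var_\theta W=o(1)\E_\theta K^6 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: one entry.} Write $\partial=\partial/\partial Y_{it}$ and $A_k=\partial^kU/k!$. The resolvent expansion of $G$ gives
\begin{align*}
A_1&=-(r_ir_t^\top+r_tr_i^\top),\\
A_2&=G_{tt}r_ir_i^\top+G_{ii}r_tr_t^\top-G_{it}A_1,\\
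A_3&=(G_{ii}G_{tt}+G_{it}^2)A_1-2G_{it}(G_{tt}r_ir_i^\top+G_{ii}r_tr_t^\top).
\end{align*}
Every $A_k$ is a combination, with bounded coefficients, of the four matrices $r_\alpha r_{\alpha'}^\top$ with $\alpha,\alpha'\in\{i,t\}$. Let $L_{it}$ be the sum of $|W'[r_\alpha r_{\alpha'}^\top]|$ over these matrices and over the slots. By (\ref{frame})--(\ref{d2}),
\begin{equation}\label{avg}
\av L_{it}^2+\av\|W''[A_1,\cdot]\|^2+n\av|W'[A_1]|^2\le C\delta^2K^6 .
\end{equation}

Let $U(s)$ and $\psi(s)$ be the values of $U$ and $W$ when $Y_{it}$ is set equal to $s$, and put
\[
M=M_{it}=\sup_s(1+|s|)^{-2}\max\{|\psi(s)-\psi(0)|,|\psi'(s)|,\dots,|\psi^{(5)}(s)|\}.
\]
The matrices $U(s)-U$ and $U^{(k)}(s)$ have rank at most two and norm at most $C$. If $|Y_{it}|\le1$, the resolvent identity writes them as combinations of the same four matrices, with coefficients $O((1+|s|)^2)$. By the chain rule and (\ref{d1}),
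\[
\psi(s)-W=W'[U(s)-U]+O(K^3),\qquad\psi^{(k)}(s)=W'[U^{(k)}(s)]+O(K^3),
\]
where $W'$ and $K$ are evaluated at $Y$. Hence $M\le C(L_{it}+K^3)$ when $|Y_{it}|\le1$. This event has probability at least $1/2$ and is independent of $M$. So
\begin{equation}\label{M}
\av\E_\theta M\le C\E_\theta K^3,\qquad\av\E_\theta M^2\le C\E_\theta K^6 .
\end{equation}
Treating $|s|\le1$ and $|s|>1$ separately, we also have
\begin{align}
\Big|\psi(s)-\sum_{l\le k}\psi^{(l)}(0)s^l/l!\Big|&\le CMs^k\min(1,|s|)&&(k=2,4),\label{t1}\\
|\psi^{(k)}(s)-\psi^{(k)}(0)-s\psi^{(k+1)}(0)|&\le CMs^2&&(k=1,3),\label{t2}\\
|\psi^{(k)}(s)-\psi^{(k)}(0)|&\le CM(|s|+s^2)&&(k=2,4).\label{t3}
\end{align}

\emph{Step 2: the variance.} Note that $\E x_{11}^4\min(1,|x_{11}|/\sqrt n)\to0$, and likewise for a Gaussian variable. The Efron--Stein inequality and (\ref{t1}) give
\[
\Var_\theta W\le\sum_{i,t}\E_\theta|\psi(Y_{it})-\psi(0)|^2\le C\av\E_\theta\big(n|\psi'(0)|^2+|\psi''(0)|^2\big)+o(1)\av\E_\theta M^2 .
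\]
By (\ref{t2}) and (\ref{t3}), the same bound holds with $\partial W=W'[A_1]$ and $\partial^2W=2W'[A_2]+W''[A_1,A_1]$ in place of $\psi'(0)$ and $\psi''(0)$. Now use (\ref{avg}) and (\ref{M}).

\emph{Step 3: the derivative in $\theta$.} This derivative equals $\sum_{i,t}\E_\theta[\psi(x/\sqrt n)-\psi(\xi/\sqrt n)]$, where $x$ is an independent copy of $x_{11}$ and $\xi$ is an independent $N(0,1)$ variable. Expand by (\ref{t1}). Then move the derivatives from $0$ to $Y_{it}$, using (\ref{t2}), (\ref{t3}) and $\E_\theta Y_{it}=0$. We obtain
\[
\frac d{d\theta}\E_\theta W=\frac{\E x^3}{6n^{3/2}}\sum_{i,t}\E_\theta\partial^3W+\frac\beta{24}\av\E_\theta\partial^4W+o(1)\E_\theta K^3 .
\]

\emph{Step 4: the third order.} We have $\partial^3W=6W'[A_3]+6W''[A_1,A_2]+W'''[A_1,A_1,A_1]$. The last term is covered by (\ref{d3}). Since $\|G\|\le C$ and $\sum_t|G_{it}|+\sum_i|G_{it}|\le C\sqrt n$, we have $\|\sum_{i,t}A_3\|_2\le Cn$. So the sum of the first term is $O(n^{5/4}K^3)$.

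In the middle term, fix the two slots and split $A_2$ into its three parts. For $G_{tt}r_ir_i^\top$, sum over $t$ first. The vector $w=\sum_tG_{tt}r_t$ has length $O(\sqrt n)$. By (\ref{frame}) and (\ref{d2}),
\[
\Big|\sum_iW''[r_iw^\top+wr_i^\top,\,r_ir_i^\top]\Big|\le C\sqrt n\,(n\delta^2K^6)^{1/2}\|w\|\le Cn^{3/2}\delta K^3 .
\]
For $G_{ii}r_tr_t^\top$, sum over $i$ first. For $G_{it}A_1$, use Cauchy--Schwarz, $\sum_{i,t}|G_{it}|^2\le Cn$ and (\ref{avg}). Altogether, $n^{-3/2}|\sum_{i,t}\partial^3W|\le C\delta K^3+CK(\gamma+Z)$.

\emph{Step 5: the fourth order.} We have
\[
\tfrac1{24}\partial^4W=W'[A_4]+W''[A_1,A_3]+\tfrac12W''[A_2,A_2]+\tfrac12W'''[A_1,A_1,A_2]+\tfrac1{24}W^{(4)}[A_1,\dots,A_1].
\]
The first two terms have average $O(\delta K^3)$ by (\ref{avg}). The last term, and the part $G_{it}A_1$ of $A_2$ in the fourth term, are covered by (\ref{d3}). As $W$ is affine in each slot, $W'''[\cdot,\cdot,r_ir_i^\top]$ is, for fixed slots, a difference of two values of $W''$. For fixed $i$, apply (\ref{d2}) to both values with $w$ proportional to $r_i$, and sum over $t$ by (\ref{frame}). This gives an average $O(\delta K^3)$. The part $r_tr_t^\top$ is treated in the same way.

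In $W''[A_2,A_2]$, the terms containing $A_1$ are covered by (\ref{avg}). The cross terms satisfy $\sum_{i,t}|W''[r_ir_i^\top,r_tr_t^\top]|^2\le CnK^6$ by (\ref{frame}) and (\ref{d1}), so their average is $O(n^{-1/2}K^3)$. What remains is $\cD(W)$.
\end{proof}

\subsection{Completion of the proof}

We apply Lemma \ref{comp} to the six functionals in turn, starting from (\ref{start}) at $\theta=0$. Note that $|\cD(W)|\le Cn^{-1}\sum_\alpha|W''[r_\alpha r_\alpha^\top,r_\alpha r_\alpha^\top]|$, summed over pairs of slots. Put $\Xi_\alpha=\Pi(r_\alpha r_\alpha^\top)$. By (\ref{frame}) and (\ref{gam}),
\begin{equation}\label{xi}
\sum_\alpha\|N\Xi_\alpha\|_2^2\le Cp\gamma\|N\|_4^2 .
\end{equation}

\emph{The functional $W_1$.} Cutting the trace into two arcs and using (\ref{xi}) gives $|\cD(W_1)|\le C\gamma K^2$. As $Z=0$,
\begin{equation}\label{gron}
\Big|\frac d{d\theta}\E_\theta W_1\Big|\le o(1)(1+\E_\theta W_1)^{3/4}.
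\end{equation}
Hence $\E_\theta W_1=o(1)$ uniformly in $\theta$. The variance bound then gives $\E_\theta K^8\le C+C(\E_\theta K^8)^{3/4}$. Thus $\E_\theta\|\Delta_j\|_4^8\le C$ for every $j$. For the other functionals we now know that $\E_\theta Z^2=o(1)$, so that $\E_\theta KZ=o(1)\E_\theta K^3$.

\emph{The functional $W_0$.} Here $K=1$, and every term of $\cD(W_0)$ is bounded by $C\|Br_\alpha\|$. So $\cD(W_0)=O(n^{-1/2})$ and $\E_\theta W_0=o(1)$.

Taking $B=e_ie_i^\top$ and $z_1=z_2=z$ gives the first of the estimates
\begin{equation}\label{diag}
\E_\theta\|\Xi_i-m^2\Pi(e_ie_i^\top)\|_2^2=o(1),\qquad\E_\theta\|\Xi_t\|_2^2=o(1),
\end{equation}
where $m=\int(s-z)^{-1}d\mu_n$. For the second, let $v$ be the $t$-th column of $Y$ and $U_{(t)}=(S-vv^\top-z)^{-1}$. Then $G_{tt}=-(1+v^\top U_{(t)}v)^{-1}$ and $r_t=-G_{tt}U_{(t)}v$. For $N$ independent of $v$,
\begin{equation}\label{quad}
\E_\theta|v^\top Nv-n^{-1}\tr N|^2\le Cn^{-2}\E_\theta\|N\|_2^2 .
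\end{equation}
Taking $N=U_{(t)}B_aU_{(t)}$ and summing over $a$ gives $\E_\theta\|\Xi_t\|_2^2\le C(q+p)/n^2$. Combining (\ref{diag}) with the bound on $W_0$ for $B=\Pi(e_ie_i^\top)$, we get
\begin{equation}\label{Vxi}
\max_\alpha\E_\theta\|V(\Xi_\alpha)\|_2=o(1).
\end{equation}

\emph{The functionals $W_2,W_3,W_4$.} Suppose that one of the two slots in $\cD(W)$ is outer. Then one neighbour of $r_\alpha r_\alpha^\top$ is an undifferentiated $\Delta_j$, $V$ or $\bar V$. Since $n^{-1}\sum_\alpha\|Ar_\alpha\|\le Cn^{-1/2}\|A\|_2$, these terms contribute $O(n^{-1/4}K^3)$. Suppose that both slots are inner. The contribution for $W_4$ is $O(\gamma^{1/2}K)$ by (\ref{xi}). For $W_2$ and $W_3$, each term is at most $C\|V(\Xi_\alpha)\|_2$, and (\ref{Vxi}) applies.

Thus $W_2$ also satisfies (\ref{gron}), and $\E_1W_2=o(1)$. For $W_3$ and $W_4$ we have $\E_\theta K^6\le C$, so both the mean and the variance are $o(1)$.

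\emph{The functional $W_5$.} Its variance is $o(1)$ for the same reason. For each $\theta$, (\ref{quad}) and the Mar\v cenko--Pastur law give $G_{tt}+(1+y_nm)^{-1}\to0$ in probability. The equation $1/m=(1+y_nm)^{-1}-z$ yields
\[
-\frac{m^2}{1+y_nm}=\frac{1+(z-1)m}{y_n}=\frac1{y_n}\int\frac{s-1}{s-z}\,d\mu_n(s).
\]
Also $\sum_i\|\Pi(e_ie_i^\top)\|_2^2=q_*-1\le p$. So (\ref{diag}) gives $\frac12\E_\theta\cD(W_5)=(q_*/n)\ell_1\ell_2+o(1)$ for each $\theta$. Integrating over $\theta$, by dominated convergence, and adding (\ref{start}) proves (\ref{aux2}). This completes the proof of Theorem \ref{aux}.\qed

\section{Proofs of the propositions and some lemmas}

\subsection{Proof of Proposition \ref{gls}}

Take $f=\phi=(x-1)^2$, so that $\tilde f_n=\phi$. We write $y$ for $y_n$. The moments of orders $-1,\dots,-4$ of $\mu_n$ are
\[
\frac1{1-y},\qquad\frac1{(1-y)^3},\qquad\frac{1+y}{(1-y)^5},\qquad\frac{1+3y+y^2}{(1-y)^7}.
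\]
They give $c_n=(1-y)^2$, $\int\phi\,d\nu_n=y$, $h_n(\phi)=2y(1-y)^2$ and $\int x^2\phi'^2d\nu_n=4y(1-y^2)$. Hence $d_n(\phi)=2(1+y)/(1-y)$. For $s=1+y+2\sqrt y\cos\vartheta$, we have $1/s=(1-y)^{-1}\sum_{k\in\mathbb Z}(-\sqrt y)^{|k|}e^{{\rm i}k\vartheta}$. Squaring this series, we find $b_k(\phi)=(1-y)^2(k-1)(-\sqrt y)^k$ for $k\ge1$. The two series in Theorem \ref{thm2} then sum to $y+y^2$ and $4y^2+8y^3$.\qed

\subsection{Proof of Proposition \ref{sharp}}

(a) Only necessity remains. With block sizes $p_j$, we have $q=\sum_jp_j(p_j+1)/2$ and $\tr\Gamma^2=\sum_jp_j(p_j+1)^2/4$. Also $c_n=1-y_n$ and $d_n(\phi)=1/(1-y_n)$. The blocks of $\hT$ are the inverses of the diagonal blocks of $S^{-1}$, and the minimum is $\log\det S-\log\det\hT$.

The gradient of this minimum in $S$ is $S^{-1}-S^{-1}\hT S^{-1}$, and $\|\hT\|\le\|S\|$. For Gaussian entries, each moment of $\|S\|$ and of $\|S^{-1}\|$ is bounded for large $n$. The Gaussian Poincar\'e inequality thus gives $\Var X_n(\phi)=O(1)$, for all block sizes. So weak convergence of $X_n(\phi)$ implies convergence of its mean.

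The $j$-th block of $n\hT$ is Wishart with $n-p+p_j$ degrees of freedom. Its determinant is distributed as $\prod_{k=1}^{p_j}\chi^2_{n-p+k}$, and $\E\log\chi_k^2=\log(k-1)+O(k^{-2})$. Therefore $\E X_n(\phi)$ exceeds its value for the diagonal model by
\[
\sum_j\sum_{k=0}^{p_j-1}\Big\{\frac k{n-p}-\log\Big(1+\frac k{n-p}\Big)\Big\}+O(n^{-1}).
\]
The diagonal model satisfies Theorem \ref{thm2}. If the conclusion holds for $\cL$ too, this sum must tend to zero. Its terms are comparable to $k^2/n^2$, so $\tr\Gamma^2=o(n^2)$.

(b) Take an upper triangular $P$ with $PSP^\top=I$. The criterion is $\|PTP^\top-I\|_2^2$. Since $Pe_1$ is a multiple of $e_1$, the first row and column of $PTP^\top$ are free. The remaining block has the eigenvalues of $aS_{22}^{-1}$, where $S_{22}$ is the sample covariance matrix of the last $p-1$ variables. So the minimum is that of the model $\mathbb RI$ in dimension $p-1$. By Proposition \ref{gls}, its centring is $(p-1)^2/n+o(1)$. The shift is thus $-2y+2y(1+y)/(1-y)=4y^2/(1-y)$.\qed

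\subsection{Some lemmas}

For a function $u$ on the support of $\mu$, put $\hat u(k)=\pi^{-1}\int_0^\pi u(1+y+2\sqrt y\cos\vartheta)\cos k\vartheta\,d\vartheta$.

\begin{lem}\label{known}
Let Assumptions 1 and 2 hold.

{\rm(a)} The extreme eigenvalues of $S$ converge in probability to $(1\pm\sqrt y)^2$.

{\rm(b)} Let $u_n$ be real on the real axis and analytic on a fixed complex neighbourhood of the support of $\mu$, and let $u_n\to u$ uniformly there. Then $\tr u_n(S)-p\int u_n\,d\mu_n$ has a Gaussian limit, jointly for finitely many such sequences. The mean is $\sum_{k\ge1}\hat u(2k)+\beta\hat u(2)$, and the covariance is $2\sum_{k\ge1}k\hat u(k)\hat v(k)+\beta\hat u(1)\hat v(1)$.

{\rm(c)} For Gaussian entries and smooth $u$, $\E|p^{-1}\tr u(S)-\int u\,d\mu_n|^2\le Cn^{-1}(\int|u'|)^2$.
\end{lem}

Part (a) is in Bai and Yin (1993). Part (b) is the CLT of Bai and Silverstein (2004) and Pan and Zhou (2008); see Lytova and Pastur (2009) for the form on the real line. The first two papers prove weak convergence of the Stieltjes transform on a contour, which permits the dependence of $u_n$ on $n$. In (c), the bias is controlled by the Kolmogorov bound $O(n^{-1/2})$ for the expected spectral distribution (Bai and Silverstein, 2010, Theorem 8.10). The variance is controlled by interlacing and the Efron--Stein inequality.

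\begin{lem}\label{mp}
Let $g$ be smooth on $(0,\infty)$ with $\int xg'\,d\nu_n=0$, and write $x=c_n/s$. Then
\[
\int(s-1)\,xg'(x)\,d\mu_n(s)=-h_n(g),\qquad\iint xx'\,\frac{g'(x)-g'(x')}{x-x'}\,d\nu_n(x)\,d\nu_n(x')=\frac{h_n(g)}{y_n}.
\]
For $u(s)=g(c_n/s)$, with coefficients computed at $y_n$, we have $\hat u(1)=0$ and $\hat u(2)=h_n(g)/2$.
\end{lem}

\begin{proof}
The first identity follows from $sx=c_n$. On the support of $\mu_n$,
\[
2\,{\rm p.v.}\!\int\frac{d\mu_n(s')}{s-s'}=\frac{s-1+y_n}{y_ns}.
\]
Since $xx'/(x-x')=-c_n/(s-s')$, the double integral equals
\[
-\frac{c_n}{y_n}\int g'\,d\nu_n+\frac{1-y_n}{y_n}\int xg'\,d\nu_n=\frac{h_n(g)}{y_n}.
\]
Finally, $s\,d\mu_n=(2/\pi)\sin^2\vartheta\,d\vartheta$. Integration by parts gives $\int su'\,d\mu_n=\hat u(1)/\sqrt{y_n}$ and $\int(s-1-y_n)su'\,d\mu_n=2\hat u(2)$. It remains to use $su'(s)=-xg'(x)$.
\end{proof}

\end{document}
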